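\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\title{Overlapping community detection in weighted networks\\ with integer mean weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Qing's weighted degree-corrected mixed membership (WDCMM) model, only the means of the edge weights are prescribed. Distributions with integer means, such as the chi-square, were set aside there as unable to carry community structure. We show that they can carry it, and that integrality changes the minimax rates. We consider $n$ nodes without self-loops, a fixed number $K$ of balanced communities, a well-conditioned block matrix $P$, and integer means of a common order $\rho$ that is at most polynomial in $n$. For chi-square weights, with a constant fraction of the nodes pure in each community, all memberships can be recovered exactly when $\rho\le cn/\log n$. When $\rho\ge Cn/\log n$, Qing's node-wise rate $\sqrt{\log n/(\rho n)}$ is minimax optimal. When $\rho\ge Cn$, the minimax Relative error has order $1/\sqrt{\rho n}$ over indefinite $P$, but only $\sqrt{\log n}/(n\sqrt\rho)$ over positive definite $P$. The latter rate is attained in polynomial time. For Normal weights, with $\rho$ and the variance $\sigma^2$ fixed powers of $n$, we find the limiting constant of the minimax risk for the mean matrix. If $P$ has $q$ negative eigenvalues, each node has $0$, $\min(q,K-q)$ or $K$ degrees of freedom, according to whether $\sigma^2$ lies below $n$, strictly between $n$ and $n\rho$, or strictly between $n\rho$ and $n\rho^2$.
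\end{abstract}

\noindent\textbf{Keywords:} Overlapping weighted networks, minimax lower bounds, integral lattices, Witt index

\section{Introduction}\label{SecIntro}
Many networks contain groups that overlap, and the task is then to estimate how much each node belongs to each group. The mixed membership stochastic blockmodel \cite{MMSB} and the degree-corrected mixed membership (DCMM) model \cite{JKL} are the standard models for this task when edges are binary. Both can be fitted by spectral algorithms \cite{JKL,Mao}.

The limits of estimation are well studied for binary edges. Jin and Ke \cite{JK} proved that the minimax average membership error is at least of order one over the square root of the average degree, even when a constant fraction of the nodes is pure. Ke and Wang \cite{KW} found the rate, up to logarithms, under severe degree heterogeneity. Park and Arroyo \cite{PA} gave node-wise upper and lower bounds for multilayer networks that agree up to $\sqrt{\log n}$. In these works the memberships vary continuously, and the rates are polynomial.

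Qing \cite{Qing} extended DCMM to weighted networks. In his WDCMM model the adjacency matrix has mean $\Omega=\Theta\Pi P\Pi'\Theta$, and the distribution of the weights is otherwise free. Suppose the means have order $\rho$, the variances have order $\sigma^2$, and $P$ is bounded and well-conditioned. Theorem 1 of \cite{Qing} then bounds the error of the spectral algorithm ScD at every node by a multiple of
\begin{equation}\label{eps}
\varepsilon\sqrt{\log n},\qquad\text{where }\varepsilon=\frac{\sigma}{\rho\sqrt n}.
\end{equation}
The bound is the same for assortative and dis-assortative networks, and no lower bound is given. Section 2 of \cite{Qing} also lists distributions that the model is said to exclude. The chi-square and discrete uniform distributions are on the list, the former because its mean is an integer.

This excluded case is the subject of the present paper. Integer means arise whenever a weight is the sum of a whole number of contributions of mean one. They are compatible with the model, but they impose an arithmetic constraint: the latent positions of the nodes must have integer inner products. We ask how far this constraint allows (\ref{eps}) to be improved. The answer depends on the signs of the eigenvalues of $P$.

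The closest statistical results that we know of put discreteness on the \emph{factors} of a low-rank matrix, through a known finite alphabet \cite{KLTZ} or a known prior \cite{LM}. Here only the product is constrained. The lattice containing the latent positions is unknown, and its shape can change with $n$. In number theory, integer matrices of given rank have been counted in large balls of fixed dimension \cite{Katz,EK}. We need a description of such matrices in small balls of growing dimension. Our contributions, for the regular parameter classes of Definition \ref{DefClass}, are as follows.

\begin{itemize}
\item We show that the mixed memberships can be recovered with no error when $\sigma^2\le cn/\log n$ and the weights have light tails. For chi-square, Poisson and Normal weights with $\sigma^2\ge Cn/\log n$, we prove that the node-wise rate (\ref{eps}) is optimal, including its logarithm.
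\item For positive definite $P$ and $\sigma^2\le n^{1-a}\rho$, with $a>0$ fixed, we give a polynomial-time estimator whose Relative error is smaller than (\ref{eps}) by a factor $\sqrt n$. It requires light tails and a constant fraction of pure nodes. For the three families above we prove a matching lower bound when $\sigma^2\ge Cn/\log n$.
\item For the same families, indefinite $P$ and $\sigma^2\ge Cn$, we prove that the minimax Relative error has order $\varepsilon$. Thus only the logarithm can be removed from (\ref{eps}).
\item For Normal weights, with $\rho$ and $\sigma^2$ powers of $n$, we determine the limiting constant of the minimax risk for $\Omega$ in three regimes. In the middle regime the rank $K$ is replaced by the Witt index of $P$, which is the smaller of its numbers of positive and negative eigenvalues.
\end{itemize}

Section \ref{SecModel} defines the model and Section \ref{SecAlg} gives the algorithm. Section \ref{SecMain} states the minimax rates for memberships, with examples. Section \ref{SecDof} treats the mean matrix, and Section \ref{SecConc} concludes. The proofs are collected in the appendices.

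\section{The WDCMM model with integer means}\label{SecModel}
We keep the notation of \cite{Qing}. Thus $D'$ is the transpose of $D$, $D(S,T)$ is a submatrix, and $\sigma_K(D)$ is the $K$-th largest singular value. Table \ref{TabSym} lists further symbols.

\begin{table}[ht]
\centering\small
\begin{tabular}{cl|cl}
\hline
Symbol&Description&Symbol&Description\\
\hline
$\|\cdot\|$&Spectral or Euclidean norm&$D^{+}$&Pseudoinverse\\
$\|D\|_{\max}$&Largest absolute entry&$q$&Number of negative eigenvalues of $P$\\
$\langle D,\bar D\rangle_u$&$\sum_{i<j}D(i,j)\bar D(i,j)$&$w$&Witt index $\min(q,K-q)$\\
$\|D\|_u$&$\langle D,D\rangle_u^{1/2}$&$X$&$\Theta\Pi/\sqrt\rho$\\
\hline
\end{tabular}
\caption{Main symbols.}\label{TabSym}
\end{table}

The rows of the membership matrix $\Pi\in[0,1]^{n\times K}$ sum to one. A node is pure if its row is a coordinate vector. Let $\Theta=\mathrm{diag}(\theta(1),\dots,\theta(n))$, and let $P$ be a symmetric $K\times K$ matrix with unit diagonal. We observe a symmetric matrix $A$, without its diagonal, whose entries above the diagonal are independent and satisfy
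\[
\E[A(i,j)]=\Omega(i,j),\qquad \Omega=\Theta\Pi P\Pi'\Theta=\rho XPX'.
\]
Throughout, $K\ge2$, $a\in(0,1)$ and $L$ are fixed, with $L$ sufficiently large in terms of $K$. We assume that $1\le\rho\le n^{1/a}$ and that $n$ is large. Positive constants $c,C$ depend only on these fixed quantities and on $L_1$ in Assumption \ref{AsKL}. They may change from line to line. ``With high probability'' means with probability $1-O(n^{-10/a})$.

\begin{defin}\label{DefClass}
For $0\le q\le K-1$, let $\cW_q$ be the class of triples $(\Theta,\Pi,P)$ such that
\begin{itemize}
\item[(a)] $P$ has $q$ negative eigenvalues, $\sigma_K(P)\ge1/L$, and all entries of $P$ lie in $[1/L,L]$;
\item[(b)] $\sqrt\rho/L\le\theta(i)\le L\sqrt\rho$ for all $i$;
\item[(c)] $\sigma_K(\Pi'\Pi)\ge n/L$, and every community has a pure node;
\item[(d)] $\Omega(i,j)$ is an integer for all $i\ne j$.
\end{itemize}
Let $\cW_q^*$ be the subclass in which every community has at least $n/L$ pure nodes.
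\end{defin}

Parts (a)--(c) are a quantitative form of Condition 1 of \cite{Qing}, for bounded positive $P$. They imply that the entries of $\Omega$ lie in $[\rho/L^3,L^3\rho]$ and that $X'X\succeq cnI_K$. Part (d) is the new constraint. Since $\Omega$ determines the triple up to relabeling \cite{JKL}, we also write $\Omega\in\cW_q$.

\begin{rem}
For large $\rho$, any community structure satisfying (a)--(c) is close to one with integer means. Put $N=\lceil\rho^{1/3}\rceil$, and let $Q$ and $Y$ be the entrywise roundings of $NP$ and $\Theta\Pi/\sqrt N$. The parameters $\bar P=Q/N$ and $\bar\Theta\bar\Pi=\sqrt N\,Y$ have the integer mean matrix $YQY'$. The diagonal of $\bar P$ is one, and pure nodes stay pure. The entries of $P$, $\Pi$ and $\theta/\sqrt\rho$ change by $O(\rho^{-1/3})$. So chi-square weights do fit in the WDCMM model.
\end{rem}

\begin{rem}
In \cite{Qing}, $P$ is assortative if all its off-diagonal entries are below one, and dis-assortative if they are all above one. The $2\times2$ minors show that $q=0$ implies assortativity and that dis-assortativity implies $q\ge1$. The simulations of \cite{Qing} use a common off-diagonal value $p$. There $q=0$ for $0<p<1$, and $q=K-1$ for $p>1$. In general an assortative $P$ can be indefinite, and definiteness is the property that matters below.
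\end{rem}

We study three questions.
\begin{itemize}
\item[Q (1)] Can an algorithm use (d) without knowing the underlying lattice?
\item[Q (2)] What are the minimax rates for $\Pi$, and how do they compare with (\ref{eps})?
\item[Q (3)] How many degrees of freedom does each node keep under (d)?
\end{itemize}

\section{Algorithm}\label{SecAlg}
This section answers Q (1). Write $\Omega(i,j)=x_i'Jx_j$, where $J$ is diagonal with entries $\pm1$. Consider first an oracle who knows a lattice that contains all the $x_i$ and on which this form is integer-valued. If $u$ and $v$ are lattice vectors of length less than one, then $u'Jv$ is an integer of absolute value less than one, so it is zero. This classical observation shows that the short vectors span a subspace on which the form vanishes. Such a subspace has dimension at most $w$. Once $x_i$ is known roughly, the oracle therefore knows it exactly in all but $w$ directions.

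The next lemma dispenses with the oracle at a polynomial cost. It also allows for the fact that the diagonal of $\Omega$ need not be integral, so that no such lattice need exist. For a real $n\times n$ matrix $Z$, let
\[
\cC(Z,\delta)=\{\bar\Omega\in\cW_q:\|\bar\Omega-Z\|_{\max}\le\delta\}.
\]

\begin{lem}\label{LemCover}
If $\delta^2\le n^{-a/2}\rho$, then $\cC(Z,\delta)$ is contained in a union of at most $n^C$ affine subspaces, each of dimension at most $wn$. If also $q=0$, then $\cC(Z,\delta)$ has at most $n^C$ elements, and $\cC(Z,\delta)\cap\cW_0^*$ can be listed, with the membership matrices, in $n^C$ arithmetic operations.
\end{lem}

The rough estimate comes from the skeleton identity \cite{GTZ}. If $X(S,:)$ and $X(T,:)$ have rank $K$, then
\begin{equation}\label{skeleton}
\Omega(i,j)=\Omega(i,T)\,\Omega(S,T)^{+}\,\Omega(S,j)\qquad\text{for all }i,j.
\end{equation}
When $S$ and $T$ are disjoint and avoid $i$ and $j$, the right side uses no diagonal entry. This leads to Algorithm \ref{alg}, which we call lattice least squares (LLS). In it, $C_0$ is the constant of Lemma \ref{LemPilot} in Appendix \ref{AppLem}.

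\begin{algorithm}[ht]
\caption{LLS}\label{alg}
\begin{algorithmic}[1]
\Require The matrix $A$, the class parameters $K,q,L,a,\rho$, and the noise scale $\sigma$.
\Ensure An estimate $\hat\Pi$.
\State Split the nodes into $N_1$ and $N_2$ by independent fair coin flips.
\State For $i\le j$, put $S=N_1\setminus\{i,j\}$ and $T=N_2\setminus\{i,j\}$. Let $\hat H$ be a best approximation of $A(S,T)$ of rank at most $K$. Set $\tilde\Omega(i,j)=\tilde\Omega(j,i)=A(i,T)\hat H^{+}A(S,j)$, clipped to $[0,L^3\rho]$.
\State Put $\delta=C_0\sigma\sqrt{\log n/n}$ and $\cC=\cC(\tilde\Omega,\delta)\cap\cW_q^*$. If $\cC$ is empty, return any membership matrix.
\State If $q=0$ and $\sigma^2\le n^{1-a}\rho$, let $\hat\Omega$ minimize $\|A-\bar\Omega\|_u$ over $\bar\Omega\in\cC$. Otherwise let it minimize $\|\tilde\Omega-\bar\Omega\|_F$ over $\bar\Omega\in\cC$.
\State Return the membership matrix $\hat\Pi$ of $\hat\Omega$.
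\end{algorithmic}
\end{algorithm}

We measure running time in real arithmetic operations and singular value decompositions. The polynomials below have large degree, depending on $K$ and $a$. LLS is meant to show what is attainable, and it is not a practical substitute for ScD.

\section{Minimax rates}\label{SecMain}
This section answers Q (2). Let $W(i,j)=A(i,j)-\Omega(i,j)$ for $i\ne j$, and let $W(i,i)=0$. We assume throughout that $\sigma\ge1$ and that the bound (\ref{eps}) tends to zero. The upper bounds need only the following tail condition.

\begin{assum}\label{AsTail}
For all $i<j$ and $|\lambda|\le(\log n)/\sigma$, we have $\E e^{\lambda W(i,j)}\le e^{\lambda^2\sigma^2/2}$.
\end{assum}

The lower bounds need nearby means to be hard to distinguish.

\begin{assum}\label{AsKL}
$A(i,j)\sim\cF_{\Omega(i,j)}$ for a family $(\cF_m)$ with $\mathrm{KL}(\cF_m,\cF_{\bar m})\le L_1(m-\bar m)^2/\sigma^2$ for all integers $m,\bar m\in[\rho/L^3,L^3\rho]$, where $L_1$ is fixed.
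\end{assum}

With $\cP$ ranging over permutation matrices, define
\[
\cR_\infty=\inf_{\hat\Pi}\sup_{\cW_q^*}\E\min_{\cP}\max_i\|e_i'(\hat\Pi-\Pi\cP)\|_1,\qquad
\cR_2=\inf_{\hat\Pi}\sup_{\cW_q^*}\E\min_{\cP}\frac{\|\hat\Pi-\Pi\cP\|_F}{\sqrt n}.
\]
The first loss is that of Theorem 1 in \cite{Qing}. The second is the Relative error of \cite{Qing}, up to a factor of at most $\sqrt K$.

\begin{thm}\label{Main}
Over $\cW_q^*$ the following statements hold. Part (i) and the upper bounds hold for LLS under Assumption \ref{AsTail}. The lower bounds hold under Assumption \ref{AsKL}.
\begin{itemize}
\item[(i)] If $\sigma^2\le cn/\log n$, then with high probability $\hat\Pi=\Pi\cP$ for some $\cP$.
\item[(ii)] If $\sigma^2\ge Cn/\log n$, then $\cR_\infty\asymp\varepsilon\sqrt{\log n}$ for every $q$.
\item[(iii)] If $q=0$ and $\sigma^2\le n^{1-a}\rho$, then $\cR_2\le C\varepsilon\sqrt{\log n/n}$. If also $\sigma^2\ge Cn/\log n$, then
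\[
\cR_2\asymp\varepsilon\sqrt{\frac{\log n}{n}}.
\]
\item[(iv)] If $q\ge1$ and $\sigma^2\ge Cn$, or if $q=0$ and $\sigma^2\ge Cn\rho$, then $\cR_2\asymp\varepsilon$.
\end{itemize}
In cases (i) and (iii), LLS runs in time polynomial in $n$.
\end{thm}

The proof is in Appendix \ref{AppMain}. In case (iii), the bound that \cite{Qing} gives for a single row of $\hat\Pi-\Pi\cP$ holds for the Frobenius norm of the whole matrix. Part (ii) shows that a single row can still be that far off.

\begin{rem}
Suppose that the family $(\cF_m)$ and Assumption \ref{AsKL} extend to real $m$, as they do in Examples \ref{ExChi}--\ref{ExNormal}. The proofs of the lower bounds then apply unchanged if the diagonal of $A$ is observed too. If constraint (d) is dropped, the proof of (iv) with the step $h=c\sigma/\sqrt n$ gives $\cR_2\ge c\varepsilon$ for $q=0$ as well. So no estimator attains the rate in (iii) over the unrestricted model.
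\end{rem}

\begin{Ex}\label{ExChi}
Let $\cF_m$ be the \textbf{chi-square distribution} with $m$ degrees of freedom. Its centered log moment generating function is at most $2m\lambda^2$ for $|\lambda|\le1/4$. So Assumption \ref{AsTail} holds with $\sigma=\max(2\sqrt{L^3\rho},4\log n)$. The KL divergence is the Bregman divergence of $\log\Gamma$ between $\bar m/2$ and $m/2$. Since $(\log\Gamma)''(x)\le3/x$ for $x\ge1/2$, it is at most $(m-\bar m)^2/\min(m,\bar m)$. So Assumption \ref{AsKL} holds when $\rho\ge\log^2n$. The condition $\sigma^2\le n^{1-a}\rho$ is automatic. Table \ref{TabChi} gives the resulting rates.
\end{Ex}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Regime&Rate in \cite{Qing}&Minimax node-wise error&Minimax Relative error\\
\hline
$\rho\le cn/\log n$&$\sqrt{\log n/(\rho n)}$&exact recovery&exact recovery\\
$\rho\ge Cn$, $q=0$&$\sqrt{\log n/(\rho n)}$&$\sqrt{\log n/(\rho n)}$&$\sqrt{\log n}/(n\sqrt\rho)$\\
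$\rho\ge Cn$, $q\ge1$&$\sqrt{\log n/(\rho n)}$&$\sqrt{\log n/(\rho n)}$&$1/\sqrt{\rho n}$\\
\hline
\end{tabular}
\caption{Chi-square weights over $\cW_q^*$, with $\rho\le n^{1/a}$. The second column is the entry for $\mathrm{Gamma}(\Omega(i,j)/2,2)$ in Table 2 of \cite{Qing}.}\label{TabChi}
\end{table}

\begin{Ex}
Let $\cF_m$ be the \textbf{Poisson distribution} with integer mean $m$. Its centered log moment generating function is at most $m\lambda^2$ for $|\lambda|\le1$, and $\mathrm{KL}(\cF_m,\cF_{\bar m})\le(m-\bar m)^2/\bar m$. Table \ref{TabChi} holds without change.
\end{Ex}

\begin{Ex}\label{ExNormal}
Let $\cF_m$ be the \textbf{Normal distribution} with mean $m$ and variance $\sigma^2$. Both assumptions hold. Take $\sigma=\rho=n^r$, so that the signal-to-noise ratio of an edge does not depend on $r$. Recovery is exact for $r<1/2$. For $1/2<r<1$, the order of $\cR_2$ is $\sqrt{\log n}/n$ if $q=0$, and $n^{-1/2}$ if $q\ge1$. For $r>1$ it is $n^{-1/2}$ for every $q$.
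\end{Ex}

\begin{Ex}
Let $\cF_m$ be the \textbf{discrete uniform distribution} on $\{1,\dots,2m-1\}$. Hoeffding's lemma gives Assumption \ref{AsTail} with $\sigma=L^3\rho$. Recovery is exact for $\rho\le c\sqrt{n/\log n}$. For $q=0$ and $\rho\le cn^{1-a}$ we get $\cR_2\le C\sqrt{\log n}/n$. Assumption \ref{AsKL} fails for this family, and we do not claim that these bounds are optimal.
\end{Ex}

\section{Degrees of freedom per node}\label{SecDof}
This section answers Q (3). The symmetric matrices of rank $K$ form a set of dimension $Kn-O(1)$, which suggests a squared risk of about $Kn\sigma^2$ for estimating $\Omega$. Under integrality, the coefficient $K$ is replaced by a step function of the noise level.

\begin{thm}\label{Dof}
Let $A(i,j)\sim\mathrm{Normal}(\Omega(i,j),\sigma^2)$, with $\rho=n^r$ and $\sigma^2=n^s$ for fixed $r>0$ and $s\ge0$. Then
\[
\lim_{n\to\infty}\ \inf_{\hat\Omega}\ \sup_{\Omega\in\cW_q}\ \frac{\E\|\hat\Omega-\Omega\|_u^2}{n\sigma^2}=
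\begin{cases}
0,&s<1,\\
\min(q,K-q),&1<s<1+r,\\
K,&1+r<s<1+2r.
\end{cases}
\]
\end{thm}

The proof is in Appendix \ref{AppDof}. Only one pure node per community is needed here. In the middle regime, the entrywise accuracy $\sigma/\sqrt n$ of a low-rank estimate is polynomially larger than one, so rounding its entries does not help. Integrality nevertheless removes at least half of the degrees of freedom. It leaves none per node when $q=0$, and exactly one when $q=K-1$, whatever the value of $K$.

\section{Conclusion}\label{SecConc}
Distributions with integer means belong in the WDCMM model, and their minimax theory differs from that of the unrestricted model. For chi-square, Poisson and Normal weights on our classes, the node-wise rate of \cite{Qing} is optimal above a threshold of order $\sigma^2=n/\log n$, and recovery is exact below it. For positive definite $P$, the Relative error can be improved by a factor $\sqrt n$ in a wide range of noise levels. For indefinite $P$ it cannot once $\sigma^2\ge Cn$, because all mixed nodes can move independently along directions on which the form vanishes.

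Several questions remain. We have not determined $\cR_2$ for $\sigma^2$ between $n/\log n$ and $n$ when $q\ge1$, or between $n^{1-a}\rho$ and $n\rho$ when $q=0$. The case of superpolynomial $\rho$ is open, and so is the optimal rate for discrete uniform weights. Our gains rely on exact integrality, and we do not know how much misspecification they tolerate. Finally, a fast replacement for the enumeration in LLS would be needed for use on data.

\appendix
\section{Proof of Theorem \ref{Main}}\label{AppMain}
We use Lemma \ref{LemCover} and two lemmas from Appendix \ref{AppLem}. Lemma \ref{LemPilot} bounds the error of $\tilde\Omega$, and Lemma \ref{LemStable} converts errors in $\Omega$ into errors in $\Pi$. By Chernoff's bound, Assumption \ref{AsTail} gives, for every fixed $D$,
\begin{equation}\label{tail}
\mathbb P\big(|\langle W,D\rangle_u|>x\sigma\|D\|_u\big)\le2e^{-x^2/2}\qquad(0\le x\le\log n).
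\end{equation}

\subsection{Upper bounds}
The losses of LLS are bounded, and every claimed rate is at least $n^{-1-1/a}$. Events of probability $O(n^{-10/a})$ can therefore be ignored. By Lemma \ref{LemPilot} we may assume that $\|\tilde\Omega-\Omega\|_{\max}\le\delta$. Then
\[
\Omega\in\cC\subset\cC(\Omega,2\delta).
\]

(i) For small $c$ we have $\delta<1/2$. The off-diagonal entries of any member of $\cC$ are then the roundings of those of $\tilde\Omega$. Its entry $(i,i)$ is given by (\ref{skeleton}), for any disjoint $K$-sets $S,T$ that avoid $i$ and index an invertible block. Such sets exist by Step 1 in the proof of Lemma \ref{LemCover}. Hence $\cC=\{\Omega\}$, and $\Omega$ is found in polynomial time. Step 5 of that proof computes $\Pi$ from $\Omega$.

(ii) We have $\|\hat\Omega-\Omega\|_{\max}\le2\delta$. By (\ref{stable1}), the node-wise loss is at most $C\delta/\rho=C\varepsilon\sqrt{\log n}$.

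(iii) Here $(2\delta)^2\le n^{-a/2}\rho$. By Lemma \ref{LemCover}, the set $\cC(\Omega,2\delta)$ has at most $n^C$ elements, and $\cC$ can be listed in polynomial time. The set $\cC(\Omega,2\delta)$ is not random. So (\ref{tail}) and a union bound give, with high probability,
\[
\langle W,\bar\Omega-\Omega\rangle_u\le C\sigma\sqrt{\log n}\,\|\bar\Omega-\Omega\|_u\qquad\text{for all }\bar\Omega\in\cC(\Omega,2\delta).
\]
The least squares property gives $\|\hat\Omega-\Omega\|_u^2\le2\langle W,\hat\Omega-\Omega\rangle_u$. Hence $\|\hat\Omega-\Omega\|_u\le C\sigma\sqrt{\log n}$. By (\ref{stable2}), the loss is at most $C\sigma\sqrt{\log n}/(\rho n)=C\varepsilon\sqrt{\log n/n}$.

(iv) Here $\hat\Omega$ is a nearest point of $\cC$ to $\tilde\Omega$, so $\|\hat\Omega-\Omega\|_F\le2\|\tilde\Omega-\Omega\|_F$. Lemma \ref{LemPilot} and (\ref{stable2}) give $\cR_2\le C\sigma\sqrt n/(\rho n)=C\varepsilon$.

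\subsection{A family of networks with integer means}\label{Family}
Let $J$ be block diagonal, with $w$ blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $K-2w$ entries $\pm1$, and with $q$ negative eigenvalues. Let $f_1,\dots,f_K$ be the coordinate vectors, ordered so that $f_1,\dots,f_w$ are the first coordinates of the $2\times2$ blocks. Then $f_k'Jf_l=0$ for $k,l\le w$.

Since $q<K$, some vector $v$ has $v'Jv>0$. Choose $K$ independent rational vectors near $v$ and clear denominators. This gives a basis $v_1,\dots,v_K$ of $\R^K$, consisting of integer vectors, with $Q(k,l):=v_k'Jv_l>0$ for all $k,l$. Put
\[
P(k,l)=\frac{Q(k,l)}{\sqrt{Q(k,k)Q(l,l)}},\qquad g_k=v_k+\sum_lv_l,\qquad t=\lfloor\sqrt\rho\rfloor.
\]
Fix $\ell\ge4K$. For each $k$, give $\lceil n/\ell\rceil$ nodes the label $z_i=v_k$. Divide the other nodes as evenly as possible among the labels $z_i=g_k$, and call them mixed. There are at least $n/2$ mixed nodes. Take vectors $h_i\in\Z^K$ with $h_i=0$ for the nodes that are not mixed, and with $\max_i\|h_i\|=o(\rho)$. Put $x_i=tz_i+h_i/t$ and
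\begin{equation}\label{construct}
\Omega(i,j)=x_i'Jx_j=t^2z_i'Jz_j+(h_i'Jz_j+z_i'Jh_j)+t^{-2}h_i'Jh_j.
\end{equation}
Write $x_i=\sum_k\alpha_{ik}v_k$. The coefficients are nonnegative, and setting $\theta(i)\Pi(i,k)=\alpha_{ik}\sqrt{Q(k,k)}$ gives $\Omega=\Theta\Pi P\Pi'\Theta$. The nodes labeled $v_k$ are pure. The $g_k$ are linearly independent and $x_i/t=z_i+o(1)$. So (a)--(c) of Definition \ref{DefClass} hold once $L$ exceeds a constant depending only on $K$. Part (d) holds in each of these cases:
\begin{itemize}
\item[(A)] at most one $h_i$ is nonzero;
\item[(B)] all $h_i$ lie in the span of $f_1,\dots,f_w$;
\item[(C)] all $h_i$ lie in $t\Z^K$.
\end{itemize}
Indeed, the last term of (\ref{construct}) vanishes for $i\ne j$ in cases (A) and (B), and it is an integer in case (C).

\subsection{Lower bounds}
Take $\ell=4K$, so that the networks above lie in $\cW_q^*$. Fix a nonzero integer vector $f$ that is parallel to no $g_k$. If $q\ge1$, take $f=f_1$, which is allowed because $f_1'Jf_1=0<g_k'Jg_k$. We use $h_i\in\{0,hf\}$ for a positive integer $h=o(\rho)$.

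The membership vector is a smooth function of $x_i/t$ near $g_k$, and the kernel of its derivative at $g_k$ is $\R g_k$. So switching $h_i$ from $0$ to $hf$ moves row $i$ of $\Pi$ by an amount of order $h/\rho$. Relabeling cannot reduce the distance between two of these networks, since it moves at least $n/(4K)$ pure rows by a constant. By (\ref{construct}), two of these networks differ by at most $Ch$ in each entry of $\Omega$.

We use Fano's inequality in the following form \cite[Chapter 2]{Tsy}. If $N\ge16$ hypotheses have pairwise distance at least $d$ and pairwise KL divergence at most $\frac14\log N$, then the minimax risk is at least $d/4$.

For (ii) and (iii), take $h=\lfloor c\sigma\sqrt{\log n/n}\rfloor$. This is at least one when $\sigma^2\ge Cn/\log n$, and it is $o(\rho)$. For each mixed node, take the network in which only that node is moved. This is case (A). Two of these networks differ in at most $2n$ edges, so their KL divergence is at most $Cnh^2/\sigma^2\le\frac14\log(n/2)$ for small $c$. Fano's inequality gives $\cR_\infty\ge ch/\rho$ and $\cR_2\ge ch/(\rho\sqrt n)$, as required.

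For (iv) we move many nodes at once, as in \cite{JK}. If $q\ge1$, take $h=\lfloor c\sigma/\sqrt n\rfloor$, which is case (B). If $q=0$, take $h=t\lfloor c\sigma/(t\sqrt n)\rfloor$, which is case (C). The hypotheses of (iv) give $h\asymp\sigma/\sqrt n$ in both cases. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides at least $2^{n/16}$ sets of mixed nodes whose pairwise symmetric differences have size at least $n/16$. For each set, move its nodes. The KL divergences are at most $Cn^2h^2/\sigma^2\le(n\log2)/64$ for small $c$. Fano's inequality gives $\cR_2\ge ch/\rho\ge c\varepsilon$.\qed

\section{Proof of Theorem \ref{Dof}}\label{AppDof}
Choose $a$ so small that $r\le1/a$, and so that $s\le1+r-a$ if $s<1+r$. We regard matrices as vectors indexed by the pairs $i<j$.

\subsection{Upper bounds}
We clip every estimate to $[0,L^3\rho]$. This does not increase the loss, and it makes the contribution of events of probability $O(n^{-10/a})$ to the risk $o(1)$. If $s<1$, rounding $\tilde\Omega$ recovers $\Omega$ with high probability, so the limit is zero.

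For the other regimes we use the standard Gaussian splitting device (see \cite{RY}). Let $Z$ have independent standard Normal entries, and put
\[
A_1=A+\sigma(\log n)Z,\qquad A_2=A-\sigma Z/\log n.
\]
These are independent. The entries of $\xi=A_2-\Omega$ have variance $\sigma_2^2=(1+o(1))\sigma^2$. Compute $\tilde\Omega$ from $A_1$. By Lemma \ref{LemPilot}, with high probability $\|\tilde\Omega-\Omega\|_{\max}\le\delta_1:=C\sigma\sqrt{\log^3n/n}$. We condition on such a $\tilde\Omega$.

\emph{The case $1<s<1+r$.} Lemma \ref{LemCover} covers $\cC(\tilde\Omega,\delta_1)$ by at most $n^C$ affine subspaces $F$. Enlarge each to dimension exactly $wn$. Let $\hat\Omega$ be the projection of $A_2$ onto the nearest one, $\hat F$. Let $\beta_F$ be $\Omega$ minus its projection onto $F$, and let $Q_F$ be the projection onto the direction space of $F$. Then
\[
\mathrm{dist}(A_2,F)^2=\|\beta_F\|_u^2+2\langle\beta_F,\xi\rangle_u+\|\xi\|_u^2-\|Q_F\xi\|_u^2.
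\]
We have $\mathbb P(|\chi^2_N-N|>2\sqrt{Nx}+2x)\le2e^{-x}$ by \cite[Lemma 1]{LaM}. So, with high probability, every $F$ satisfies
\[
\big|\|Q_F\xi\|_u^2-wn\sigma_2^2\big|\le C\sigma^2\sqrt{n\log n},\qquad
|\langle\beta_F,\xi\rangle_u|\le C\sigma\sqrt{\log n}\,\|\beta_F\|_u.
\]
Some $F$ contains $\Omega$ and has $\beta_F=0$. Comparing $\hat F$ with it gives $\|\beta_{\hat F}\|_u^2\le C\sigma^2\sqrt{n\log n}$. Hence
\[
\|\hat\Omega-\Omega\|_u^2=\|\beta_{\hat F}\|_u^2+\|Q_{\hat F}\xi\|_u^2\le(w+o(1))n\sigma^2.
\]

\emph{The case $1+r<s<1+2r$.} Let $\hat U$ hold the top $K$ left singular vectors of the full matrix $\tilde\Omega$, and put $Q_\perp=I-\hat U\hat U'$. Weyl's inequality gives $\|Q_\perp\Omega\|\le2\|\tilde\Omega-\Omega\|\le2n\delta_1$. Since $\sigma_K(\Omega)\ge c\rho n$,
\[
\|Q_\perp\Omega Q_\perp\|_F=\|(Q_\perp\Omega)\Omega^+(\Omega Q_\perp)\|_F\le C\sigma^2(\log^3n)/\rho=o(\sigma\sqrt n).
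\]
The matrix $\Omega-Q_\perp\Omega Q_\perp$ lies in the space $\{\hat UB'+B\hat U':B\in\R^{n\times K}\}$, which has dimension at most $Kn$. Projecting $A_2$ onto this space therefore has risk at most $Kn\sigma_2^2+o(n\sigma^2)$.

\subsection{Lower bounds}
Put $(d,\kappa)=(w,1)$ if $1<s<1+r$, and $(d,\kappa)=(K,t)$ if $1+r<s<1+2r$. In both cases $\kappa=o(\sigma/\sqrt n)$. We may assume $d\ge1$. We put a prior on the family of Section \ref{Family} and use Shannon's entropy argument from rate-distortion theory \cite{CT}.

Fix a large $\ell$ and put $\tau=\ell\sigma/\sqrt n$. Let $Z_\ell$ be a standard Normal variable conditioned on $[-\ell,\ell]$. Write its differential entropy as $\frac12\log(2\pi e\nu_\ell)$, so that $\nu_\ell\to1$ as $\ell\to\infty$. Let $\zeta$ have independent coordinates $\zeta_{ik}$ distributed as $\tau Z_\ell$, one for each mixed node $i$ and each $k\le d$. There are $N=d(n-K\lceil n/\ell\rceil)$ coordinates. Round $\zeta_{ik}$ to the nearest multiple $h_{ik}$ of $\kappa$, and put $h_i=\sum_{k\le d}h_{ik}f_k$. Then $\max_i\|h_i\|=O(\sigma/\sqrt n)=o(\rho)$, and case (B) or (C) holds. So $\Omega\in\cW_q$. The $h_{ik}$ are independent and symmetric, with variance $v\le(\tau+\kappa)^2=(1+o(1))\tau^2$.

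Write the three terms of (\ref{construct}) as $\Omega=\Omega_0+\cT h+\Psi$, where $\cT$ is linear. Then
\[
\|\Psi\|_u^2=O(\sigma^4/\rho^2)=o(n\sigma^2).
\]
Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\cT'\cT$. They are at most $Cn$. Keeping only the edges between mixed and pure nodes gives
\[
\|\cT h\|_u^2\ge\frac n\ell\sum_i\sum_k(h_i'Jv_k)^2\ge\frac{cn}{\ell}\|h\|^2.
\]
Hence $\mu_j\ge cn/\ell$, with $c$ independent of $\ell$. Also $\|\cT(h-\zeta)\|_u^2\le Cn^2\kappa^2=o(n\sigma^2)$, so
\begin{equation}\label{linear}
\|\Omega-\Omega_0-\cT\zeta\|_u=o(\sigma\sqrt n).
\end{equation}

We first bound the mutual information from above. Since $\cT h$ is odd in $h$ and $\Psi$ is even, they are uncorrelated. The Normal distribution maximizes entropy for a given covariance. Also $\log\det(I+B_1+B_2)\le\log\det(I+B_1)+\mathrm{tr}B_2$ for $B_1,B_2\succeq0$. Therefore
\begin{align*}
I(\zeta;A)&\le\frac12\log\det\Big(I+\frac{\mathrm{Cov}(\Omega)}{\sigma^2}\Big)
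\le\frac12\sum_j\log\Big(1+\frac{v\mu_j}{\sigma^2}\Big)+o(n)\\
&\le\frac12\sum_j\log\frac{\tau^2\mu_j}{\sigma^2}+\frac N2\log\Big(1+\frac C\ell\Big)+o(n).
\end{align*}
The last step uses $\tau^2\mu_j/\sigma^2\ge c\ell$.

Now let $\hat\Omega$ be any estimator. Let $Y$ be the projection of $\hat\Omega-\Omega_0$ onto the range of $\cT$, and put $m=\E\|Y-\cT\zeta\|_u^2$. Within this $N$-dimensional range, $\cT\zeta$ has entropy $\frac12\sum_j\log(2\pi e\nu_\ell\tau^2\mu_j)$. Its conditional entropy given $A$ is at most $\frac N2\log(2\pi e\,m/N)$. The difference of the two entropies is $I(\zeta;A)$. Comparing with the upper bound gives
\[
m\ge(1-o(1))\frac{\nu_\ell N\sigma^2}{1+C/\ell}.
\]
By (\ref{linear}), the Bayes risk of $\hat\Omega$ divided by $n\sigma^2$ is at least $d(1-K/\ell)\nu_\ell/(1+C/\ell)-o(1)$. Let $n\to\infty$ and then $\ell\to\infty$.\qed

\section{The three lemmas}\label{AppLem}
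\begin{proof}[Proof of Lemma \ref{LemCover}]
We assign to each $\Omega\in\cW_q$ one of at most $n^C$ types. We then show that the members of $\cC(Z,\delta)$ of a given type lie in one affine subspace.

\emph{Step 1: anchor sets.} The rows of $X$ are bounded, so $X'X\succeq cnI_K$ remains true after any $2K$ rows are deleted. By the Cauchy--Binet formula, some $K$ of the remaining rows have determinant at least $c$ in absolute value. Applying this three times gives disjoint $K$-sets $S,T,R$ such that $X(S,:)$, $X(T,:)$ and $X(R,:)$ have least singular value at least $c$. Put
\[
G=\Omega(S,S),\qquad y_i=\Omega(S,i),\qquad B(u,v)=u'G^{-1}v,\qquad\Delta=|\det\Omega(S,T)|.
\]
Then $G$ has the signature of $P$, and $\sigma_K(G)\ge c\rho$. The number $\Delta$ is a positive integer at most $n^C$. By (\ref{skeleton}), $\Omega(i,j)=B(y_i,y_j)$.

\emph{Step 2: few diagonal entries have large denominators.} Each node $i$ lies outside two of the sets $S,T,R$. Applying (\ref{skeleton}) to those two sets shows that $\Omega(i,i)$ is rational. Let $m_i$ be its denominator in lowest terms. By Cramer's rule, $m_i$ divides $\Delta$ when $i\notin S\cup T$.

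Each prime $p$ divides at most $K$ of the $m_i$. Suppose instead that $p$ divides $m_i$ for all $i$ in a set $I$ of size $K+1$. The diagonal entries of $\Omega(I,I)$ have negative $p$-adic valuation, and its other entries are integers. In the expansion of $\det\Omega(I,I)$, the diagonal term then has strictly smaller valuation than every other term. So the determinant is nonzero, which contradicts $\mathrm{rank}(\Omega)=K$.

It follows that $\prod_{i\notin S\cup T}m_i$ divides $\Delta^K$. Put $M=n^{a/8}$ and
\[
E=S\cup T\cup R\cup\{i:m_i>M\}.
\]
Then $|E|\le3K+K\log\Delta/\log M\le C$.

\emph{Step 3: types.} Let $\Lambda\subset\Z^K$ be the lattice generated by the $y_i$ with $i\notin S$. The type of $\Omega$ consists of the sets $S,T,R,E$, the off-diagonal entries of $\Omega(E,E)$, and $\Lambda$. There are at most $n^C$ choices for the sets and entries. The lattice $\Lambda$ contains the columns of $\Omega(S,T)$, hence it contains $\Delta\Z^K$. Reducing a basis modulo $\Delta$ shows that $\Lambda$ is generated by $\Delta\Z^K$ and $K$ vectors in $\{0,\dots,\Delta-1\}^K$. So there are at most $n^C$ types.

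The type determines the diagonal of $G$, by (\ref{skeleton}) with the sets $R$ and $T$. It therefore determines $B$ and all $y_i$ with $i\in E$.

\emph{Step 4: short differences are orthogonal.} Fix the type of a member of $\cW_q$. Call $y\in\Lambda$ admissible if $mB(y,\Lambda)\subset\Z$ for some integer $1\le m\le M$. For any matrix of this type and any $i\notin E$, the vector $y_i$ is admissible, because $m_iB(y_i,y_j)=m_i\Omega(i,j)\in\Z$ for all $j$.

Let $V$ be the real span of all differences $y-\bar y$ of admissible vectors with $\|y-\bar y\|_\infty\le2\delta$. Let $u=y-\bar y$ and $v$ be two such differences, and let $m,\bar m\le M$ be multipliers for $y,\bar y$. Since $v\in\Lambda$, the number $m\bar mB(u,v)$ is an integer. On the other hand,
\[
|m\bar mB(u,v)|\le CM^2\delta^2/\rho\le Cn^{-a/4}<1.
\]
So $B(u,v)=0$, and $B$ vanishes on $V\times V$. The form $B$ is positive definite on a subspace of dimension $K-q$ and negative definite on one of dimension $q$. The space $V$ meets each of them only at zero, so $\dim V\le w$.

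Let $\Omega,\bar\Omega\in\cC(Z,\delta)$ both have this type, and put $u_i=\bar y_i-y_i$. Then $u_i=0$ for $i\in E$, and $u_i\in V$ for all other $i$. Since $B(u_i,u_j)=0$,
\[
\bar\Omega(i,j)=\Omega(i,j)+B(u_i,y_j)+B(y_i,u_j).
\]
For fixed $\Omega$, the right side is an affine function of $(u_1,\dots,u_n)\in V^n$. This proves the covering statement. When $q=0$, each of the affine subspaces is a point.

\emph{Step 5: listing.} Let $q=0$. Run through the $n^C$ possible types and compute $G$ for each, skipping those for which a required inverse does not exist. For each $i\notin E$, search the integer points of the box $\|y-Z(S,i)\|_\infty\le\delta$ for admissible vectors. There are at most $n^C$ points. Membership in $\Lambda$ can be tested by listing $\Lambda$ modulo $\Delta$, and the condition on $B$ can be tested on generators. If the type belongs to a member of $\cC(Z,\delta)$, then $V=\{0\}$ shows that each box contains exactly one admissible vector, namely $y_i$. Whenever each box contains exactly one, form the matrix $\bar\Omega=(B(y_i,y_j))_{i,j}$. The resulting list contains $\cC(Z,\delta)$.

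It remains to test each listed matrix and find its memberships. Try every $K$-set $I$ as a set of pure nodes, one from each community. With $D=\mathrm{diag}(\bar\Omega(I,I))^{1/2}$, the parameters must be
\[
\bar P=D^{-1}\bar\Omega(I,I)D^{-1},\qquad\bar\Theta\bar\Pi=\bar\Omega(:,I)\bar\Omega(I,I)^{-1}D.
\]
Definition \ref{DefClass} and the distance to $Z$ can now be checked directly.
\end{proof}

\begin{lem}\label{LemPilot}
Suppose that Assumption \ref{AsTail} holds, $\sigma\ge1$ and $\varepsilon\sqrt{\log n}\to0$. There is a constant $C_0$ such that, uniformly over $\cW_q$, with high probability $\|\tilde\Omega-\Omega\|_{\max}\le C_0\sigma\sqrt{\log n/n}$. Moreover, $\E\|\tilde\Omega-\Omega\|_F\le C\sigma\sqrt n$.
\end{lem}

\begin{proof}
Assumption \ref{AsTail} gives $\E W(i,j)^2\le\sigma^2$ and $\E W(i,j)^4\le C\sigma^4$. We use three published results.
\begin{itemize}
\item For independent symmetric random matrices $Y_e$ and $\lambda>0$, Theorem 3.6 of \cite{Tropp} gives $\mathbb P(\lambda_{\max}(\sum_eY_e)\ge x)\le e^{-\lambda x}\,\mathrm{tr}\exp(\sum_e\log\E e^{\lambda Y_e})$. For $Y_{ij}=\pm W(i,j)(e_ie_j'+e_je_i')$, the sum of the logarithms is $\preceq\frac12n\lambda^2\sigma^2I$. Taking $\lambda=x/(n\sigma^2)$ shows that $\|W\|\le C\sigma\sqrt{n\log n}$ with high probability.
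\item For a matrix with independent centered entries, Lata{\l}a \cite{Lat} bounds the expected norm by a constant times the sum of three terms. They are the square roots of the largest row sum and the largest column sum of the variances, and the fourth root of the sum of all fourth moments. Hence $\E\|W(N_1,N_2)\|\le C\sigma\sqrt n$.
\item For matrices of equal rank, Wedin's bound \cite{Wed} gives $\|\hat H^+-H^+\|\le2\|\hat H^+\|\|H^+\|\|\hat H-H\|$.
\end{itemize}
By Hoeffding's inequality, $X(N_k,:)'X(N_k,:)\succeq cnI_K$ for $k=1,2$, except with probability $Ce^{-cn}$. Condition on such a split. Fix $i\le j$, take $S,T,\hat H$ as in Algorithm \ref{alg}, and put $H=\Omega(S,T)$. Then $\sigma_K(H)\ge c\rho n$.

Work on the event $\|W\|\le C\sigma\sqrt{n\log n}$, and note that this bound is $o(\rho n)$. By Weyl's inequality, $\hat H$ has rank $K$, $\|\hat H^+\|\le C/(\rho n)$ and $\|\hat H-H\|\le2\|W(N_1,N_2)\|$. Let $\hat U,\hat V$ hold the top $K$ left and right singular vectors of $A(S,T)$. Put $\alpha=\|W(i,T)\hat V\|$ and $\beta=\|\hat U'W(S,j)\|$. The vectors $\Omega(i,T)$ and $\Omega(S,j)$ have norm at most $C\rho\sqrt n$. Expanding $A(i,T)\hat H^+A(S,j)$ and using (\ref{skeleton}) gives
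\begin{equation}\label{pilot}
|\tilde\Omega(i,j)-\Omega(i,j)|\le C\Big(\frac{\|W(N_1,N_2)\|}{n}+\frac{\alpha+\beta}{\sqrt n}+\frac{\alpha\beta}{\rho n}\Big).
\end{equation}
The blocks $A(S,T)$, $W(i,T)$ and $W(S,j)$ involve disjoint sets of edges, even when $i=j$. So, given $A(S,T)$, the variables $\alpha$ and $\beta$ are independent, with second moments at most $K\sigma^2$. By (\ref{tail}), with high probability $\alpha,\beta\le C\sigma\sqrt{\log n}$ for all pairs $i\le j$. Since $\varepsilon\sqrt{\log n}\to0$, (\ref{pilot}) gives the first claim.

The sum of the last two terms in (\ref{pilot}) has second moment at most $C\sigma^2/n$. The excluded events contribute $O(n\rho\cdot n^{-10/a})=o(1)$ to the expected Frobenius error, because of the clipping. Hence $\E\|\tilde\Omega-\Omega\|_F\le C\E\|W(N_1,N_2)\|+C\sigma\sqrt n\le C\sigma\sqrt n$.
\end{proof}

\begin{lem}\label{LemStable}
Let $\Omega,\bar\Omega\in\cW_q^*$ have membership matrices $\Pi,\bar\Pi$, and put $D=\bar\Omega-\Omega$. There is a permutation matrix $\cP$ such that
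\begin{align}
\max_i\|e_i'(\bar\Pi-\Pi\cP)\|_1&\le C\|D\|_{\max}/\rho,\label{stable1}\\
n^{-1/2}\|\bar\Pi-\Pi\cP\|_F&\le C\|D\|_u/(\rho n).\label{stable2}
\end{align}
\end{lem}

\begin{proof}
We first control the diagonal of $D$. Let $Q,\bar Q$ be the projections onto the column spaces of $X,\bar X$. Their columns have norm at most $C/\sqrt n$. Since $(I-Q)D(I-\bar Q)=0$, we have $D=QD+(I-Q)D\bar Q$. Cauchy--Schwarz then gives $\sum_iD(i,i)^2\le C\|D\|_F^2/n$. Hence $\|D\|_F\le2\|D\|_u$.

Put $\eta=\|D\|_F/(\rho n)$. Both claims now follow from the bound
\begin{equation}\label{row}
\|e_i'(\bar\Pi-\Pi\cP)\|_1\le C\Big(\eta+\frac{\|D(i,:)\|}{\rho\sqrt n}\Big)\qquad\text{for all }i.
\end{equation}
This is trivial unless $\eta$ is below a small constant, which we assume.

Let $N=\bar X(\bar X'\bar X)^{-1}\bar P^{-1}$, so that $\|N\|\le C/\sqrt n$. Then
\[
\bar X=\bar\Omega N/\rho=XM+Z,\qquad M=PX'N,\qquad Z=DN/\rho.
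\]
Here $\|M\|\le C$, $\|Z(i,:)\|\le C\|D(i,:)\|/(\rho\sqrt n)$ and $\|Z\|_F\le C\eta\sqrt n$. As $\sigma_K(\bar X-Z)\ge c\sqrt n$, we also have $\|M^{-1}\|\le C$.

Community $k$ of $\Pi$ has at least $n/L$ pure nodes, so one of them has $\|Z(i,:)\|\le C\eta$. For this node, $\bar X(i,:)=X(i,k)M(k,:)+Z(i,:)$ is nonnegative and $X(i,k)\ge1/L$. Hence every entry of $M$ is at least $-C\eta$. The same argument, applied to $X=\bar XM^{-1}-ZM^{-1}$, shows that every entry of $M^{-1}$ is at least $-C\eta$.

Let $M_1$ and $M_2$ be the entrywise positive parts of $M$ and $M^{-1}$. Then $M_1M_2=I+O(\eta)$. For each $k$, the entry $(k,k)$ of this product gives an index $\phi(k)$ with $M_1(k,\phi(k))\ge c$ and $M_2(\phi(k),k)\ge c$. The entry $(l,k)$ then gives $M_1(l,\phi(k))\le C\eta$ for $l\ne k$. So $\phi$ is a permutation, and all entries of $M$ outside the positions $(k,\phi(k))$ are $O(\eta)$.

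Finally, $X(M\bar PM'-P)X'=(\bar X-Z)\bar P(\bar X-Z)'-\Omega/\rho$ has norm at most $C\eta n$. Hence $M\bar PM'=P+O(\eta)$. The unit diagonals of $P$ and $\bar P$ force $M(k,\phi(k))=1+O(\eta)$. Thus $M=\cP+O(\eta)$ for a permutation matrix $\cP$, and
\[
\|\bar X(i,:)-X(i,:)\cP\|\le C\eta+\|Z(i,:)\|.
\]
The rows of $X$ and $\bar X$ have $\ell_1$ norm at least $1/L$. Normalizing them gives (\ref{row}).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{MMSB} E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9 (2008).
\bibitem{JKL} J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. \emph{J. Econometrics} 239 (2024).
\bibitem{Mao} X. Mao, P. Sarkar, D. Chakrabarti. Overlapping clustering models, and one (class) SVM to bind them all. \emph{NeurIPS} (2018).
\bibitem{JK} J. Jin, Z. T. Ke. A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
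\bibitem{KW} Z. T. Ke, J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\bibitem{PA} T. Park, J. Arroyo. Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.
\bibitem{Qing} H. Qing. Overlapping community detection in weighted networks. arXiv:2211.00894.
\bibitem{KLTZ} O. Klopp, Y. Lu, A. B. Tsybakov, H. H. Zhou. Structured matrix estimation and completion. arXiv:1707.02090.
\bibitem{LM} M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. arXiv:1611.03888.
\bibitem{Katz} Y. R. Katznelson. Integral matrices of fixed rank. \emph{Proc. Amer. Math. Soc.} 120 (1994).
\bibitem{EK} A. Eskin, Y. R. Katznelson. Singular symmetric matrices. \emph{Duke Math. J.} 79 (1995).
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261 (1997).
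\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer (2009).
\bibitem{RY} D. G. Rasines, G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110 (2023).
\bibitem{LaM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000).
\bibitem{CT} T. M. Cover, J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley (2006).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Lat} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{Wed} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT} 13 (1973).
\end{thebibliography}
\end{document}
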